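# Minty's Theorem for Accretive Operators and Kirszbraun's Theorem Hold in a Real Banach Space Exactly When It Is a Hilbert Space or Hyperconvex

Claude

*Autonomous unpublished manuscript*

We prove that three properties of a real Banach space $E$ are equivalent: every maximal accretive operator in $E$ is $m$-accretive; every nonexpansive mapping from a subset of $E$ into $E$ extends to a nonexpansive self-mapping of $E$; and $E$ is a Hilbert space or is isometric to $C(\Omega)$ with $\Omega$ compact and extremally disconnected. No smoothness, strict convexity, reflexivity, or separability is assumed. We also show that the extension property for finite subsets characterizes Hilbert spaces and $L_1$-preduals. These are exactly the spaces in which the sets used by the shrinking projection method capture everything that finitely many values of a nonexpansive self-mapping reveal about its fixed points.

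## 1. Introduction

In what follows, $E$ is a real Banach space with dual $E^*$, and $B(c,r)$ is the closed ball with center $c$ and radius $r\ge 0$. For $x\in E$ we put
$$J(x)=\{f\in E^*:\|f\|\le 1,\ f(x)=\|x\|\}. \tag{1.1}$$
A mapping $S$ from a subset of $E$ into $E$ is nonexpansive if $\|Sx-Sy\|\le\|x-y\|$ on its domain, and $\mathrm{Fix}(S)$ stands for its fixed point set.

Following Fang and Huang [1], a mapping $T$ is called relaxed $\eta$-$\alpha$ monotone if
$$\langle Tx-Ty,\eta(x,y)\rangle\ge\alpha(x-y), \tag{1.2}$$
where $\alpha$ is positively homogeneous of degree $p>1$. Wang, Marino, and Wang [2] studied, in a Hilbert space, equilibrium problems containing such a mapping together with a countable family of nonexpansive mappings. Their scheme is a form of the shrinking projection method [3], and it rests on two objects. The first is an everywhere defined, firmly nonexpansive resolvent. The second is the sequence of sets
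$$D_n=\bigcap_{j=1}^n\{z:\|y_j-z\|\le\|x_j-z\|\}, \tag{1.3}$$
where $y_j$ is the image of $x_j$ under a nonexpansive mapping that fixes the solutions.

To use these two objects in a Banach space, one needs resolvents that are nonexpansive in the norm. A set $A\subset E\times E$ is called accretive if
$$\|x-y\|\le\|x-y+s(u-v)\|,\quad\forall (x,u),(y,v)\in A,\ s>0. \tag{1.4}$$
This says precisely that all the resolvents $(I+sA)^{-1}$ are nonexpansive on their domains. By Kato's lemma [4], it is equivalent to require that, for any two such pairs,
$$f(u-v)\ge0\quad\text{for some } f\in J(x-y). \tag{1.5}$$
For a single-valued mapping, (1.5) is (1.2) with $\alpha\equiv0$ and a skew-symmetric kernel $\eta(x,y)\in\|x-y\|J(x-y)$. This kernel need not be continuous. The mappings $x+u\mapsto x$ obtained from accretive sets are the firmly nonexpansive mappings of Bruck [5].

An accretive set is maximal if no larger set is accretive. It is $m$-accretive if its resolvents are defined on all of $E$. Minty [6] proved that the two notions agree in Hilbert spaces. Calvert [7] and Crandall and Liggett [8] showed that they differ in general; by [8], they agree in the plane $\ell_p^2$ only for $p=1,2,\infty$. Cernès [9] and Reich [10] showed that, under convexity or smoothness hypotheses, their agreement forces the space to be a Hilbert space. For recent work on the analogous question in CAT(0) spaces, see [11].

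There is a parallel question for nonexpansive mappings. Call a family of balls $B(c_i,r_i)$ in a metric space *linked* if
$$d(c_i,c_k)\le r_i+r_k,\quad\forall i,k. \tag{1.6}$$
The space is *hyperconvex* if every linked family has a common point. The hyperconvex Banach spaces are, up to isometry, the spaces $C(\Omega)$ with $\Omega$ compact and extremally disconnected [12, 13]. Every nonexpansive mapping from a subset of $E$ into $E$ extends nonexpansively to $E$ if $E$ is a Hilbert space [14, 15] or is hyperconvex [16]. Grünbaum [17] proved the converse in dimension two. Schönbeck [18, 19] obtained it under additional hypotheses, namely for strictly convex spaces and for separable conjugate spaces. To our knowledge, neither question has been settled for arbitrary Banach spaces.

In this paper, we settle both questions and show that they have the same answer: $E$ must be a Hilbert space or hyperconvex (Theorem 3.1). Thus Minty's theorem holds in $\ell_\infty$ and $L_\infty[0,1]$, and it fails in $c_0$, $C[0,1]$, $L_1[0,1]$, and $\ell_1^3$. We then determine the spaces in which (1.3) is the exact set of fixed points compatible with the data. We also show that a fixed relaxation term $\alpha(z)=-k\|z\|^p$ with $1<p\le2$ does not produce everywhere defined resolvents in any further space.

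## 2. Preliminaries

We use the standard fact that the right derivative of $t\mapsto\|x+tu\|$ at $0$ equals $\max_{f\in J(x)}f(u)$. The space $E$ is an $L_1$-predual if $E^*$ is isometric to some $L_1(\mu)$. This holds if and only if $E^{**}$ is hyperconvex; see [20, Theorem 6.1].

The *gap* of a nonempty family of balls $B(c_i,r_i)$ in $E$ is the number
$$\inf_{z\in E}\ \sup_i\ (\|z-c_i\|-r_i). \tag{2.1}$$
A linked family is *bounded* if $\sup_i r_i<\infty$. For a nonempty set $A\subset E\times E$, let $\Delta(A)$ be the gap of the family $B(x,\|x+u\|)$, $(x,u)\in A$. We consider two conditions on $E$:

(P) $\Delta(A)\le0$ for every nonempty bounded accretive set $A$;

(P$_0$) $\Delta(A)\le0$ for every nonempty finite accretive set $A$.

**Lemma 2.1** (local reflexivity; see [21]). *Let $F\subset E^{**}$ and $G\subset E^*$ be finite-dimensional subspaces and let $\delta>0$. There is a linear mapping $L:F\to E$ such that $(1+\delta)^{-1}\|w\|\le\|Lw\|\le(1+\delta)\|w\|$ and $f(Lw)=w(f)$ for all $w\in F$ and $f\in G$.*

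**Lemma 2.2** (see [22]). *The fixed point set of a nonexpansive self-mapping of a nonempty bounded hyperconvex metric space is nonempty and hyperconvex. A decreasing sequence of nonempty bounded hyperconvex metric spaces has nonempty intersection.*

The next two lemmas collect elementary facts about balls. The iteration in Lemma 2.4(1) goes back to [16].

**Lemma 2.3.** *Let $c_1,\dots,c_n\in E^{**}$. The balls $B(c_i,r_i)$ of $E^{**}$ have a common point if and only if*
$$\sum_i c_i(f_i)\le\sum_i r_i\|f_i\|\quad\text{whenever } f_i\in E^*,\ \sum_i f_i=0. \tag{2.2}$$
*If all $c_i$ lie in $E$, then (2.2) holds if and only if the corresponding balls of $E$ have nonpositive gap.*

*Proof.* For every $z$ we have $\sum c_i(f_i)=\sum(c_i-z)(f_i)$, which gives the necessity of (2.2) in both cases. If the balls of $E^{**}$ have no common point, their weak\* compact product can be strictly separated from the diagonal of $(E^{**})^n$ by an element of $(E^*)^n$. This element violates (2.2). If the gap in $E$ is positive, separate the diagonal of $E^n$ from the product of the open balls of radii $r_i+\varepsilon$, with $\varepsilon>0$ small. Again (2.2) is violated. □

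In particular, (P$_0$) is equivalent to the inequality
$$\sum_i f_i(x_i)\le\sum_i\|f_i\|\,\|x_i+u_i\| \tag{2.3}$$
for all finite accretive families $(x_i,u_i)$ and all $f_i\in E^*$ with $\sum f_i=0$.

**Lemma 2.4.** (1) *Let $\lambda$ be an infinite cardinal. If every bounded linked family of fewer than $\lambda$ balls in $E$ has nonpositive gap, then every such family has a common point.*

(2) *If every bounded linked family in $E$ has a common point, then $E$ is hyperconvex.*

*Proof.* (1) Suppose that $\|z_n-c_i\|\le r_i+2^{-n}$ for all $i$. The family remains linked when $B(z_n,2^{-n})$ is added. Hence there is $z_{n+1}$ with $\|z_{n+1}-c_i\|\le r_i+2^{-n-1}$ for all $i$ and $\|z_{n+1}-z_n\|\le2^{1-n}$. The limit of $\{z_n\}$ is a common point.

(2) Take any linked family and let $R$ be the radius of one of its balls. For each integer $n\ge R$, choose $z_n$ in all the balls of radius at most $n$. Then $\|z_n-z_m\|\le2R$. If $r_i>R$, the ball $B(c_i,r_i-R)$ and the balls $B(z_n,R)$, $n\ge r_i$, form a bounded linked family. Let $y_i$ be a common point. Then $B(y_i,R)$ is contained in $B(c_i,r_i)$ and contains $z_n$ for all large $n$.

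Replace each ball with $r_i>R$ by $B(y_i,R)$. Any two balls of the new family contain a common $z_n$, so this family is linked and bounded. Any common point of it belongs to all the original balls. □

**Lemma 2.5.** *Let $E$ satisfy* (P$_0$). *Then:*

(1) *the range of every linear projection of norm one in $E$ satisfies* (P$_0$);

(2) *for every accretive set $A\subset E^{**}\times E^{**}$ and every $a\in E^{**}$, there is $z\in E^{**}$ such that*
$$\|z-x\|\le\|a-x-u\|,\quad\forall(x,u)\in A. \tag{2.4}$$

*Proof.* For (1), apply the projection to the point $z$ in (2.1).

For (2), we may replace $u$ by $u-a$ and assume that $a=0$. By weak\* compactness, we may also assume that $A=\{(x_i,u_i)\}$ is finite. Let $f_i\in E^*$ with $\sum f_i=0$. Fix $s,\delta>0$, and put $y_i=x_i+su_i$ and $c=(1+\delta)^{-2}$. Take $L$ from Lemma 2.1 for the span of the $x_i,u_i$ and the span of the $f_i$. By (1.4),
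$$\|cL(x_i-x_k)\|\le(1+\delta)^{-1}\|y_i-y_k\|\le\|L(y_i-y_k)\|.$$
Hence the pairs $(Ly_i,\ L(y_i-cx_i)/s)$ satisfy (1.5). Applying (2.3) to them, we get
$$\sum_i y_i(f_i)\le(1+\delta)\sum_i\|f_i\|\,\Big\|y_i+\frac{y_i-cx_i}{s}\Big\|.$$
Letting first $\delta\to0$ and then $s\to0$ gives $\sum x_i(f_i)\le\sum\|f_i\|\,\|x_i+u_i\|$. Now Lemma 2.3 applies. □

The next lemma strengthens Grünbaum's planar theorem [17], since only accretive data are used. The relations (2.7) in its proof are those of an equilibrium stress in the statics of frameworks; see [23].

**Lemma 2.6.** *A two-dimensional space $E$ satisfying* (P$_0$) *is Euclidean or isometric to $\ell_\infty^2$.*

*Proof.* Call $x\ne0$ smooth if $J(x)$ consists of one functional $j(x)$. Smooth points are dense, so the norm is the supremum of the functionals $j(x)$. If these functionals lie on two lines, then $E$ is isometric to $\ell_\infty^2$.

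Otherwise there are smooth points $x_1,x_2,x_3$ whose functionals are pairwise independent. After changing signs, there are positive multiples $\varphi_i$ of $j(x_i)$ with
$$\varphi_1+\varphi_2+\varphi_3=0.$$
Call such a triple admissible.

As $x$ goes around the unit circle, $J(x)$ goes monotonically around the whole dual circle, and $J(-x)=-J(x)$. Therefore, for $i\ne k$ and $t>0$, the sets $J(tx_i-x_k)$ lie in the cone generated by $\varphi_i$ and $-\varphi_k$. They move monotonically from the ray of $-\varphi_k$ to the ray of $\varphi_i$ as $t$ increases, and they meet every interior ray. Thus the sets
$$\Psi_{ik}(s)=\{t>0:\ J(tx_i-x_k)\text{ contains a positive multiple of }s\varphi_i-\varphi_k\},\quad s>0,$$
are nonempty and define a nondecreasing set-valued function.

We claim that, if $t\in\Psi_{12}(s)$ and $t'\in\Psi_{23}(s')$, then
$$\text{every } f\in J(tt'x_1-x_3)\text{ is a positive multiple of } ss'\varphi_1-\varphi_3. \tag{2.5}$$
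Put $(t_1,t_2,t_3)=(tt',t',1)$, $(s_1,s_2,s_3)=(ss',s',1)$, and $f_{ik}=s_i\varphi_i-s_k\varphi_k$. Suppose that $u_1,u_2,u_3\in E$ satisfy
$$f_{12}(u_1-u_2)=f_{23}(u_2-u_3)=f(u_1-u_3)=0. \tag{2.6}$$
Then the pairs $(t_ix_i,\varepsilon u_i)$ form an accretive set for every real $\varepsilon$. By (2.3), the function $\varepsilon\mapsto\sum\|\varphi_i\|\,\|t_ix_i+\varepsilon u_i\|$ has a minimum at $0$. Differentiating gives $\sum\varphi_i(u_i)=0$.

The linear form $\sum\varphi_i(u_i)$ is therefore a combination of the three forms in (2.6). Comparing the coefficients of $u_1$ and $u_2$, we obtain real numbers $\mu_{ik}$ with
$$\varphi_1=\mu_{12}f_{12}+\mu_{13}f,\qquad\varphi_2=-\mu_{12}f_{12}+\mu_{23}f_{23}. \tag{2.7}$$
On the other hand, with $c=\sum1/s_i$, the relation $\sum\varphi_i=0$ gives
$$\varphi_i=\sum_{k\ne i}\frac{f_{ik}}{cs_is_k}.$$
The points $s_i\varphi_i$ are not collinear, so $f_{12}$ and $f_{23}$ are independent. The two expressions for $\varphi_2$ yield $\mu_{12}=1/(cs_1s_2)$. The two expressions for $\varphi_1$ then yield $\mu_{13}f=f_{13}/(cs_1s_3)$. Since $f$ lies in the cone generated by $\varphi_1$ and $-\varphi_3$, this proves (2.5).

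By (2.5), $\Psi_{12}(s)\Psi_{23}(s')\subset\Psi_{13}(ss')$. The monotone function $\Psi_{13}$ is single-valued outside a countable set $N$. Hence $\Psi_{12}$ and $\Psi_{23}$ are single-valued everywhere. Given $h>0$, choose $r$ with $r,hr\notin N$. Taking $s'=r/s$, we see that
$$\frac{\Psi_{12}(hs)}{\Psi_{12}(s)}=\frac{\Psi_{13}(hr)}{\Psi_{13}(r)}$$
does not depend on $s$. Thus $\Psi_{12}/\Psi_{12}(1)$ is multiplicative and nondecreasing, and so equals $s^\kappa$ for some $\kappa\ge0$. Moreover $\kappa>0$, because in (2.5) the number $tt'$ determines $ss'$.

By the monotonicity of $J$, it follows that every point $\xi x_1-\zeta x_2$ with $\xi,\zeta>0$ is smooth and that
$$j(\xi x_1-\zeta x_2)\text{ is a positive multiple of } b\,\xi^\gamma\varphi_1-\zeta^\gamma\varphi_2, \tag{2.8}$$
where $b>0$ and $\gamma=1/\kappa$. The other pairs of indices satisfy formulas of the same form.

The six points $\pm x_i$ have the same cyclic order as the six functionals $\pm\varphi_i$. Hence these formulas cover all directions except those of the $x_i$. Thus the norm is smooth, and $j$ induces a bijection $\hat\jmath$ between the projective lines of $E$ and $E^*$. This bijection is a local diffeomorphism away from the three directions $x_i$.

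Now any three pairwise independent vectors form an admissible triple up to signs. Using a second triple, we see that $\hat\jmath$ is a local diffeomorphism everywhere. Letting $\xi/\zeta\to0$ in (2.8), we conclude that $\gamma=1$, for every admissible triple. So $\hat\jmath$ agrees near each point with a projective transformation. By connectedness, it is a projective transformation.

Consequently there is an invertible linear mapping $G:E\to E$ with $j(x)(Gx)=0$ for all $x\ne0$. The mappings $\exp(tG)$, $t\in\mathbb R$, then preserve the norm. Hence the eigenvalues of $G$ are nonzero and purely imaginary, and the nonzero orbits are ellipses. The unit circle is one of these orbits. □

## 3. Main Results

We now state and prove the characterization.

**Theorem 3.1.** *For a real Banach space $E$, the following are equivalent:*

(a) *every maximal accretive set in $E\times E$ is $m$-accretive;*

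(b) *every firmly nonexpansive mapping from a subset of $E$ into $E$ extends to a firmly nonexpansive self-mapping of $E$;*

(c) *every nonexpansive mapping from a subset of $E$ into $E$ extends to a nonexpansive self-mapping of $E$;*

(d) *$E$ satisfies* (P);

(e) *$E$ is a Hilbert space or is hyperconvex.*

*Proof.* Every accretive set lies in a maximal one, so (a) implies (b). If $A$ is accretive and $S$ is a nonexpansive extension of $x+u\mapsto x$, then $S0$ lies in every ball $B(x,\|x+u\|)$. So each of (b) and (c) implies (d). Condition (e) implies (c) by [14–16], and Hilbert spaces satisfy (a) by [6].

It remains to show that (d) implies (e), which is done in Steps 1–4, and that hyperconvex spaces satisfy (a), which is Step 5. We may assume that $\dim E\ge2$. In Steps 1–3 we assume only (P$_0$), and we write $Z=E^{**}$.

*Step 1. If $e$ is an extreme point of the unit ball of $Z$, then every two-dimensional subspace containing $e$ is Euclidean or isometric to $\ell_\infty^2$.*

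Let $Y=\mathrm{span}\{x,e\}$ be such a subspace and let $n\in\mathbb N$. Choose $f_\pm\in J(x\pm ne)\subset Z^*$ and put $V_n=\ker f_+\cap\ker f_-$. By (1.5), the set
$$\{(x+ne,0),\ (x-ne,0)\}\cup(\{0\}\times V_n)$$
is accretive. Apply Lemma 2.5(2) with $a=x+te$, $|t|<n$. We obtain $z\in Z$ with
$$\|z-(x-ne)\|\le n+t,\qquad\|(x+ne)-z\|\le n-t,\qquad\|z\|\le\mathrm{dist}(a,V_n).$$
The vectors in the first two inequalities add up to $2ne$. Since $e$ is extreme, it follows that $z=a$. Hence
$$\mathrm{dist}(x+te,V_n)=\|x+te\|,\quad |t|<n. \tag{3.1}$$

The unit vectors proportional to these points are $\delta_n$-dense in the unit circle of $Y$, where $\delta_n\to0$. So $\mathrm{dist}(y,V_n)\ge(1-\delta_n)\|y\|$ for all $y\in Y$. Since $V_n$ has codimension at most two, for large $n$ we have $Z=Y\oplus V_n$, and the projection onto $Y$ has norm at most $(1-\delta_n)^{-1}$. A pointwise cluster point of these projections is a projection of norm one onto $Y$.

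By Lemma 2.5, first $Z$ and then $Y$ satisfy (P$_0$). Lemma 2.6 completes the step.

*Step 2. Either $Z$ is a Hilbert space, or there is a unit vector $e\in Z$ such that, with $K=J(e)\subset Z^*$,*
$$\|x\|=\max_{f\in K}|f(x)|,\quad\forall x\in Z. \tag{3.2}$$

Let $e$ be an extreme point of the unit ball. For $x\notin\mathbb Re$, put
$$\omega(x)=\frac{\max_{f\in J(e)}f(x)-\min_{f\in J(e)}f(x)}{\mathrm{dist}(x,\mathbb Re)}.$$
By the Hahn–Banach theorem, $\omega(x)$ can be computed inside $\mathrm{span}\{x,e\}$. If this plane is Euclidean, then $\omega(x)=0$. Otherwise we can identify the plane with $\ell_\infty^2$ so that $e=(1,1)$. In that case $\omega(x)=2$, and (3.2) holds at $x$.

The function $\omega$ is continuous, and $Z\setminus\mathbb Re$ is connected if $\dim Z\ge3$. If $\dim Z=2$, there is only one plane. Thus $\omega$ is constant. If $\omega\equiv2$ for some extreme point, we have (3.2).

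Suppose that $\omega\equiv0$ for every extreme point $e$. Then $J(e)$ consists of one functional $e^*$, and
$$\|x+te\|^2=\|x\|^2+2te^*(x)+t^2,\quad\forall x\in Z,\ t\in\mathbb R.$$
By induction, $\|\sum t_ie_i\|^2$ is a quadratic form in $(t_i)$ for any finitely many extreme points $e_i$. So the closed linear span of the extreme points is a Hilbert space. Its unit ball is weakly compact, and hence weak\* closed in $Z$. By the Krein–Milman theorem, this ball is the unit ball of $Z$.

*Step 3. If (3.2) holds, then $Z$ is hyperconvex.*

Regard the elements of $Z$ as continuous affine functions on the weak\* compact convex set $K$. Then $e$ is the constant $1$, and $B(c,r)$ is the order interval $[c-r,c+r]$. Inequalities between elements of $Z$, including strict ones, are meant at every point of $K$. We claim that
$$a_1,a_2\le b_1,b_2\ \Longrightarrow\ a_1,a_2\le z\le b_1,b_2\ \text{ for some } z\in Z. \tag{3.3}$$
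By induction, (3.3) extends to finitely many elements on each side. A linked family satisfies $c_i-r_i\le c_k+r_k$ for all $i,k$, so (3.3) and the weak\* compactness of balls imply hyperconvexity.

Suppose that (3.3) fails. For $t\ge0$, the set of $z$ with $a_i-t\le z\le b_k+t$ for all $i,k$ is an intersection of four balls of large radius. It is therefore weak\* compact. So there is a least $t$ for which this set contains a point $z_0$, and $t>0$. Replace $a_i$ by $a_i-t-z_0$ and $b_k$ by $b_k+t-z_0$. Let $A_i$ and $B_k$ be the zero sets in $K$ of the new functions. Then
$$a_i\le0\le b_k,\qquad A_i\cap B_k=\emptyset\quad(i,k=1,2), \tag{3.4}$$
$$\text{no } z\in Z\text{ satisfies } a_1,a_2<z<b_1,b_2. \tag{3.5}$$

By (3.4), each strict inequality $a_i<z$ or $z<b_k$ persists when $z$ is multiplied by a number in $(0,1]$. This has two consequences.

First, (3.4) and (3.5) persist when each of the four functions is multiplied by its own positive constant.

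Second, the four zero sets are nonempty. For example, if $A_1=\emptyset$, then for small $\varepsilon>0$ a small positive multiple of $a_2+\varepsilon$ contradicts (3.5).

We rescale $a_2$ and $b_2$ so that $\|a_2\|<\min_{A_2}b_1$ and $\|b_2\|<\min_{B_2}(-a_1)$. Comparing with the values on $B_1$ and on $A_1$, respectively, we see that
$$a_2<0\text{ at every maximizer of }a_2-b_1,\qquad b_2>0\text{ at every maximizer of }a_1-b_2. \tag{3.6}$$

Let $f$ be an extreme point of $K$ that maximizes $a_1-b_1$. It cannot lie in both $A_1\cup A_2$ and $B_1\cup B_2$. Our conditions are symmetric under $(a_i,b_i)\mapsto(-b_i,-a_i)$, so we may assume that $f\notin A_1\cup A_2$. Being extreme, $f$ then lies outside the compact convex set $\mathrm{co}(A_1\cup A_2)$. Hence there is $w\in Z$ that is negative on $A_1\cup A_2$ and has a positive value $m$ at $f$.

For positive constants $N$ and $C$, define
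$$\begin{aligned}
x_1&=a_1+N,& u_1&=w,& x_2&=a_2+2N,& u_2&=w-Ca_2,\\
y_1&=b_1-N,& v_1&=m,& y_2&=b_2-2N,& v_2&=m-Cb_2.
\end{aligned} \tag{3.7}$$
Choose $N$ so large that $x_2>x_1>0>y_1>y_2$. Each of the six differences of these four points, taken with positive sign, is then normed by any of its maximizers in $K$. We check (1.5) for the six pairs.

- For $x_2-x_1$ and $y_1-y_2$, we have $u_2-u_1\ge0$ and $v_1-v_2\ge0$ everywhere.
- For $x_1-y_1$, the function $u_1-v_1$ vanishes at the maximizer $f$.
- For $x_2-y_1$, $x_1-y_2$, and $x_2-y_2$, the relevant functions are $w-m-Ca_2$, $w-m+Cb_2$, and $w-m+C(b_2-a_2)$. By (3.6) and (3.4), each is positive at a chosen maximizer when $C$ is large.

Fix such a $C$. The four pairs $(x_i,su_i)$, $(y_k,sv_k)$ form an accretive set for every $s>0$.

Since $u_i<0$ on $A_i$ and $v_k>0$ on $B_k$, compactness gives $a_i+su_i<0<b_k+sv_k$ for small $s$. For small $s$ we therefore have $\|x_i+su_i\|<iN$ and $\|y_k+sv_k\|<kN$. Lemma 2.5(2), with $a=0$, gives $z\in Z$ with $\|z-x_i\|<iN$ and $\|z-y_k\|<kN$. Then $a_i<z<b_k$ for all $i,k$, which contradicts (3.5).

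*Step 4. If $E$ satisfies* (P) *and $E^{**}$ is hyperconvex, then $E$ is hyperconvex.*

Suppose not. By Lemma 2.4, some bounded linked family in $E$ has positive gap. Choose one of least cardinality $\lambda$, and write it as $B_i=B(c_i,r_i)$, indexed by the ordinals $i<\lambda$. By Lemma 2.3, $\lambda$ is infinite. By Lemma 2.4(1), every bounded linked family of fewer than $\lambda$ balls has a common point.

Let $\theta>0$ be the gap. Fix the constants
$$M=1+\frac{\sup_i r_i}{\theta},\quad\delta=\frac1{8M},\quad T=\frac{4M}{\delta},\quad L=2T+2M,\quad\sigma=\frac1{12T},\quad\tau=\frac{\sigma}{2L},\quad\varepsilon=\tau\delta.$$
Let $h(z)=\sup_i(\|z-c_i\|-r_i)$. Move the origin to a point where $h$ is sufficiently close to $\theta$, and dilate by the reciprocal of the value of $h$ there. We may then assume that
$$h(0)=1,\qquad\inf h>1-\varepsilon,\qquad\|c_i\|\le r_i+1\le M. \tag{3.8}$$
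Put
$$\Sigma_i=\{f\in E^*:\|f\|\le1,\ f(c_i)-r_i\ge1-\sigma\}.$$

Let $\|v\|\le L$. Since $h(\tau v)>1-\varepsilon$, there is an index $\nu$ with
$$\|c_\nu-\tau v\|-r_\nu>1-\varepsilon. \tag{3.9}$$
Moreover, since $\varepsilon+\tau L\le\sigma$ and $\|c_\nu\|-r_\nu\le1$,
$$\|f\|\le1,\quad f(c_\nu-\tau v)-r_\nu>1-\varepsilon\quad\Longrightarrow\quad f\in\Sigma_\nu\ \text{ and }\ f(v)<\delta. \tag{3.10}$$
Thus no vector of norm at most $L$ is at least $\delta$ on all the sets $\Sigma_i$. We shall use (P) to produce such a vector.

By transfinite recursion, we first construct vectors $p_i\in B(0,1)$, indices $\nu(i)$, and functionals $g_i\in\Sigma_{\nu(i)}$ such that
$$g_i(p_i)\le-1+2\delta,\qquad f(p_i)\ge1-2\sigma\quad\text{for } f\in\Sigma_i\cup\bigcup_{k<i}\Sigma_{\nu(k)}. \tag{3.11}$$
At stage $i$, the balls $B(0,1)$, $B_i$, and $B_{\nu(k)}$, $k<i$, form a bounded linked family of fewer than $\lambda$ balls. Let $p$ be a common point. Then $f(p)\ge1-\sigma$ on the union in (3.11).

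Let $\nu(i)$ be given by (3.9) for $v=p$, and let $y$ be the unit vector in the direction of $c_{\nu(i)}-\tau p$. By (3.10), the number $m=\max_{f\in J(y)}f(-p)$ exceeds $-\delta$. For all small $t\in(0,1)$, we have
$$\|y/t-p\|\ge1/t+m,\qquad\|y/t-2p\|\le1/t+2m+\delta.$$
So the three balls
$$B(0,1),\qquad B(2p,1),\qquad B(y/t,\ 1/t-1+2m+2\delta)$$
are linked. Let $q$ be a common point and put $p_i=2p-q$. Then $\|p_i\|\le1$, and $f(p_i)\ge2f(p)-1$ whenever $\|f\|\le1$. This gives the second part of (3.11). Furthermore,
$$\|y/t-p_i\|\ge2\|y/t-p\|-\|y/t-q\|\ge1/t+1-2\delta.$$
Any $g_i\in J(y/t-p_i)$ therefore satisfies $g_i(p_i)\le-1+2\delta$ and $g_i(y)\ge1-2\delta t$. Since (3.9) is strict, a sufficiently small choice of $t$ ensures that $g_i$ satisfies the hypothesis of (3.10). Hence $g_i\in\Sigma_{\nu(i)}$, and the recursion is complete.

For $k<i$, (3.11) gives
$$\|p_i-p_k\|\ge g_k(p_i-p_k)\ge2-2\sigma-2\delta\ge2-3\delta. \tag{3.12}$$
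Now define
$$x_i=Tp_i+c_i,\qquad u_i=\big(r_i+\tfrac14\big)p_i-c_i. \tag{3.13}$$
We show that this bounded set of pairs is accretive. Let $i\ne k$ and $f\in J(x_i-x_k)$. By (3.12),
$$Tf(p_i-p_k)\ge T\|p_i-p_k\|-2\|c_i-c_k\|\ge T(2-4\delta).$$
So the nonnegative numbers $1-f(p_i)$ and $1+f(p_k)$ have sum at most $4\delta$. Since the balls $B_i$ are linked,
$$f(u_i-u_k)\ge r_i+r_k+\tfrac12-4\delta M-\|c_i-c_k\|\ge0.$$

We have $\|x_i+u_i\|\le T+r_i+\frac14$. Hence (P) provides $z\in E$ with $\|z-x_i\|\le T+r_i+\frac12$ for all $i$. In particular $\|z\|\le L$. For every $i$ and every $f\in\Sigma_i$,
$$f(z)\ge-T(1-f(p_i))+f(c_i)-r_i-\tfrac12\ge\tfrac12-2\sigma T-\sigma\ge\tfrac14>\delta.$$
This contradicts (3.9) and (3.10) with $v=z$.

Steps 1–4 prove that (d) implies (e).

*Step 5. If $E$ is hyperconvex, then* (a) *holds.*

We use the selection argument of Sine [24] and of Khamsi, Kirk, and Martinez Yañez [25]. Let $A$ be maximal accretive and let $a\in E$. For $s\in(0,1]$ and $w=(x,u)\in A$, put
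$$\rho_w(y)=\|y-x+s(a-y-u)\|=\|(1-s)y+sa-(x+su)\|,$$
$$K_s=\{z\in E:\|z-x\|\le\rho_w(z),\ \forall w=(x,u)\in A\}. \tag{3.14}$$
As a function of $s$, the number $\rho_w(z)$ is convex and equals $\|z-x\|$ at $s=0$. Hence $K_s\subset K_{s'}$ for $s<s'$.

Fix $w_0=(x_0,u_0)\in A$. Put $R=\|a-x_0-u_0\|$ and $B=B(x_0,R)$. The ball $B$ is hyperconvex and contains every $K_s$. Also, $\rho_{w_0}\le R$ on $B$.

Fix $s$. Consider the nonexpansive mappings $S:D\to E$, with $K_s\subset D\subset B$, that are the identity on $K_s$ and satisfy
$$\|Sy-x\|\le\rho_w(y),\quad\forall y\in D,\ w=(x,u)\in A. \tag{3.15}$$
By Zorn's lemma, there is a maximal such mapping. Suppose that $y\in B\setminus D$. Then the balls $B(Sy',\|y-y'\|)$, $y'\in D$, and $B(x,\rho_w(y))$, $w\in A$, are linked. For two balls of the first kind, this holds because $S$ is nonexpansive. In the other cases we have
$$\|Sy'-x\|\le\rho_w(y')\le\rho_w(y)+\|y-y'\|,$$
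$$\|x-x'\|\le\|(x+su)-(x'+su')\|\le\rho_w(y)+\rho_{w'}(y),$$
where $w'=(x',u')\in A$. A common point of these balls extends $S$ to $y$, which contradicts maximality. Thus $D=B$.

By (3.15), $S$ maps $B$ into itself and $\mathrm{Fix}(S)=K_s$. Lemma 2.2 shows that every $K_s$ is nonempty and hyperconvex, and then that there is a point $z\in\bigcap_nK_{1/n}$. By (3.14) and convexity in $s$, the set $A\cup\{(z,a-z)\}$ is accretive. Hence $(z,a-z)\in A$, and so $I+A$ is surjective. The same applies to $rA$ for every $r>0$, so $A$ is $m$-accretive. □

**Corollary 3.2.** *For a real Banach space $E$, the following are equivalent:*

(i) *$E$ satisfies* (P$_0$);

(ii) *every nonexpansive mapping from a finite subset of $E$ into $E$ extends to a nonexpansive self-mapping of $E$;*

(iii) *for every nonexpansive $S:E\to E$ and all $x_1,\dots,x_n\in E$, the set*
$$D_n=\{z\in E:\|Sx_j-z\|\le\|x_j-z\|,\ j=1,\dots,n\}$$
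*is the union of the sets $\mathrm{Fix}(S')$ over all nonexpansive $S':E\to E$ that agree with $S$ at $x_1,\dots,x_n$;*

(iv) *$E$ is a Hilbert space or an $L_1$-predual.*

*Proof.* As in Theorem 3.1, (ii) implies (i). Steps 1–3 show that (i) implies (iv).

Assume (iv). Hilbert spaces satisfy (ii), so let $E$ be an $L_1$-predual. By Lemmas 2.3 and 2.4(1), finite linked families in $E$ have common points. Let $R:F\to E$ be nonexpansive, with $F$ finite, and let $\iota$ be an isometric embedding of $R(F)$ into some $\ell_\infty^m$. Since $\ell_\infty^m$ is hyperconvex, $\iota R$ extends nonexpansively to $E$. The mapping $\iota^{-1}$ extends nonexpansively, one point at a time, to a countable dense subset of $\ell_\infty^m$, because each step involves only finitely many balls of $E$. It then extends to $\ell_\infty^m$ by continuity. The composition of the two extensions proves (ii).

Assume (ii). The union in (iii) is always contained in $D_n$. If $z\in D_n$, the mapping $x_j\mapsto Sx_j$, $z\mapsto z$ is well defined and nonexpansive. Extending it proves (iii).

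Finally, assume (iii). We prove (ii) by induction on the number of points, starting from a constant mapping. Let $R$ be nonexpansive on $\{x_1,\dots,x_n,z\}$, and let $S:E\to E$ be nonexpansive and agree with $R$ at the $x_j$. Then $z$ belongs to the set $D_n$ formed for the mapping $S+(z-Rz)$. Take a corresponding $S'$ with $S'z=z$. Then $S'-(z-Rz)$ extends $R$. □

In analogy with (1.2), call $B\subset E\times E$ *relaxed $\alpha$-accretive* if any two pairs $(x,u),(y,v)\in B$ admit a functional $\eta\in\|x-y\|J(x-y)$ with $\eta(u-v)\ge\alpha(x-y)$.

**Corollary 3.3.** *Fix $k\ge0$ and $1<p\le2$, and let $\alpha(z)=-k\|z\|^p$. A real Banach space $E$ is a Hilbert space or hyperconvex if and only if every accretive set in $E\times E$ is contained in a relaxed $\alpha$-accretive set $B$ such that $I+rB$ is surjective for all $r>0$.*

*Proof.* If $E$ is a Hilbert space or hyperconvex, Theorem 3.1 gives an $m$-accretive extension, which serves as $B$.

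Conversely, let $A$ be a nonempty bounded accretive set, and let $r>0$ with $rk<1$. Apply the hypothesis to $\{(x,u/r):(x,u)\in A\}$. The resulting set $B$ contains a pair $(z,-z/r)$. For $(x,u)\in A$, relaxed accretivity gives
$$\|z-x\|\le\|x+u\|+rk\|z-x\|^{p-1}\le\|x+u\|+rk(1+\|z-x\|).$$
Hence $\|z-x\|\le(\|x+u\|+rk)/(1-rk)$. Letting $r\to0$, we get $\Delta(A)\le0$. So $E$ satisfies (P), and Theorem 3.1 applies. □

**Corollary 3.4.** *Let $E$ satisfy one of the conditions of Theorem 3.1. If $E$ is separable or reflexive, then $E$ is a Hilbert space or is isometric to some $\ell_\infty^n$. If $E$ is the real space underlying a complex Banach space, then $E$ is a Hilbert space.*

*Proof.* If $\Omega$ is infinite, compact, and extremally disconnected, then $C(\Omega)$ contains a copy of $\ell_\infty$. It is therefore neither separable nor reflexive. In a real space $C(\Omega)$, every plane containing the constant $1$ is isometric to $\ell_\infty^2$, whereas a complex line is a Euclidean plane. Both assertions now follow from Theorem 3.1. □

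*Remark 3.5.* The proof removes the hypotheses of the earlier results [8–10, 17–19] in three ways.

(i) Condition (P$_0$) follows from both Minty's and Kirszbraun's properties, and it passes to the bidual, where extreme points are always available.

(ii) The planar argument of Lemma 2.6 and the interpolation argument of Step 3 use only accretive data.

(iii) The accretive set (3.13) brings the conclusion back from $E^{**}$ to $E$, with no restriction on the density character of $E$.
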